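# A Short Correctness Proof for MUSE AC-1

Claude

*Autonomous unpublished manuscript*

## Abstract

MUSE AC-1, due to Helzerman and Harper, prunes labels from a collection of constraint satisfaction problems represented by the paths, or *segments*, of a directed acyclic graph. Its correctness theorem says that a label is eliminated exactly when no segment supports it. We give a short proof for every such graph and every processing order. The proof attaches one set of nodes to each label and shows that the algorithm computes the largest family of sets satisfying three conditions. These conditions formalize the recursive notion of support that the original proof uses informally. Two four-node examples show that this notion cannot be replaced by the one in the definition of MUSE arc consistency. The algorithm can prune an instance that is already consistent, and on a graph with shortcut edges it can leave an inconsistent one. After one loop is moved, the same proof shows that it computes the largest MUSE arc consistent domains.

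## 1. Introduction

This paper gives a simpler proof of Theorem 1 of Helzerman and Harper (1996), the correctness of MUSE AC-1. We begin with the problem, and then describe earlier work and the idea of the proof.

### 1.1 The Multiply Segmented Constraint Satisfaction Problem

A speech recognizer may propose exponentially many sentences built from a few word candidates. Each sentence gives a constraint satisfaction problem (CSP), and these problems share variables. A MUSE CSP (Helzerman & Harper, 1994, 1996) stores them together as the paths of a directed acyclic graph (DAG).

**Definition 1** (MUSE CSP) *An instance consists of:*

- *a finite set $N$ of* nodes;
- *a DAG $G$ on $N\cup\{\mathrm{start},\mathrm{end}\}$ in which every node lies on a path from start to end;*
- *a finite set $L_i$ of* labels *for each node $i$, already filtered by any unary constraints;*
- *a symmetric binary constraint $R2(i,a,j,b)$.*

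*A* segment *is the set of nodes of $N$ on a path from start to end. The set $E$ of* arcs *consists of the ordered pairs of distinct nodes that share a segment. Labels $a\in L_i$ and $b\in L_j$ are* compatible *if $(i,j)\in E$ and $R2(i,a,j,b)$ holds. A* solution *assigns pairwise compatible labels to the nodes of one segment.*

Throughout, $L_i$ denotes the input domain. *Predecessor* and *successor* mean immediate predecessor and successor in $G$. A *neighbor* of $i$ is a node of $N$ that is one or the other.

**Definition 2** (MUSE Arc Consistency) *Domains $D_i\subseteq L_i$ are* MUSE arc consistent *if, for every $i$ and $a\in D_i$, some segment $\sigma\ni i$ has a label compatible with $a$ in each $D_j$, $j\in\sigma-\{i\}$.*

### 1.2 Earlier Work and the Present Approach

MUSE AC-1 adapts the support counters of AC-4 (Mohr & Henderson, 1986). Helzerman and Harper (1996, Section 3.4) prove it correct by two inductions. The first is on loop iterations and has five cases, and the second is on the length of a supporting path. We know of no simpler published proof, although we have not been able to consult the later report of Harper, White, Helzerman, and Hockema (1999).

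Our simplification is to treat the elimination of a label and the loss of an arc's support as the same event. For $a\in L_i$, we collect in one set the nodes $j$ whose arcs still support $a$, together with $i$ itself while $a$ survives. The algorithm's four kinds of predecessor and successor sets then have one purpose, which is to make this set a union of segments. The theorem follows from two inclusions.

The remaining ingredients are standard. Propagation algorithms are commonly described as computing an extremal fixed point, and the first half of our proof follows the pattern of Apt's (1999) Stabilization Lemma. Lemma 1 below is folklore. It underlies the path induction of Helzerman and Harper, as well as Pesant's (2004) filtering of layered graphs. We use no cited result without proof.

## 2. The MUSE CSP Arc Consistency Algorithm

In this section we state the algorithm, define support, and prove the theorem.

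### 2.1 MUSE AC-1

Let $N_i=\{i\}\cup\{j\mid (i,j)\in E\}$, the union of the segments through $i$. Figure 1 lists the data structures, and Figure 2 gives the code.

| Notation | Initial value | Counterpart in Helzerman and Harper (1996) |
|---|---|---|
| $V(i,a)$ | $N_i$ | Contains $j\ne i$ while $\mathrm M[(i,j),a]=0$, and contains $i$ until $a$ is eliminated. |
| $\mathrm{Counter}[i,a,j]$, for $(i,j)\in E$ | The number of labels in $L_j$ compatible with $a$ | $\mathrm{Counter}[(i,j),a]$ |
| $\mathrm{Prev}[i,a,j]$, for $j\in N_i$ | The predecessors of $j$ in $N_i\cup\{\mathrm{start}\}$ | Prev-Support if $j\neq i$, and Local-Prev-Support if $j=i$ |
| $\mathrm{Next}[i,a,j]$, for $j\in N_i$ | The successors of $j$ in $N_i\cup\{\mathrm{end}\}$ | Next-Support if $j\neq i$, and Local-Next-Support if $j=i$ |
| *List* | Empty | *List*, with $[i,a,j]$ written for $[(i,j),a]$ |

Figure 1: The data structures of MUSE AC-1.

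```
Mark(i,a,j):
      if j ∈ V(i,a) then { delete j from V(i,a); put [i,a,j] on List }

 1.  initialize as in Figure 1;
 2.  for (i,j) ∈ E and a ∈ L_i do
 3.      if Counter[i,a,j] = 0 then Mark(i,a,j);
 4.  while List ≠ ∅ do {
 5.      pop [i,a,j] from List;
 6.      for b ∈ L_j compatible with a do
 7.          { decrement Counter[j,b,i]; if it is 0 then Mark(j,b,i) }
 8.      for x taken from Prev[i,a,j], x ∉ {i, start} do
 9.          { delete j from Next[i,a,x]; if it is empty then Mark(i,a,x) }
10.      for x taken from Next[i,a,j], x ∉ {i, end} do
11.          { delete j from Prev[i,a,x]; if it is empty then Mark(i,a,x) }
12.      delete j from Prev[i,a,i];
13.      if Prev[i,a,i] = ∅ then { delete i from V(i,a);
14.          for x taken from Next[i,a,i], x ∉ {j, end} do Mark(i,a,x) }
15.      delete j from Next[i,a,i];
16.      if Next[i,a,i] = ∅ then { delete i from V(i,a);
17.          for x taken from Prev[i,a,i], x ∉ {j, start} do Mark(i,a,x) } }
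```

Figure 2: MUSE AC-1. A loop over elements "taken from" a set deletes each element it visits. Deleting an absent element has no effect. The label $a$ is *eliminated* when $i$ is deleted from $V(i,a)$.

This is the algorithm of Figures 22–24 of the original paper, with only the notation changed. We store $x$ in place of the pair $(i,x)$, and $i$ in place of the dummy pair that records an edge between $i$ and $j$. Line 6 runs over the precomputed set called $\mathrm S[(i,j),a]$ there.

### 2.2 Support

The original theorem speaks of arcs supporting a label, without a formal definition. In the algorithm and its proof, the notion is recursive. The arc $(i,j)$ loses its support for $a$ in three circumstances: $j$ is cut off from start or end; every compatible label at $j$ has lost the support of the reverse arc; or $j$ is a neighbor of $i$ and $a$ has been eliminated. The following definition expresses this without reference to an execution.

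**Definition 3** (Support) *A* support family *assigns a set $W(i,a)\subseteq N$, possibly empty, to each $i\in N$ and $a\in L_i$, so that for every $j\in W(i,a)$:*

- **(A)** *$j$ lies on a segment contained in $W(i,a)$;*
- **(B)** *if $j\ne i$, then $i\in W(j,b)$ for some $b\in L_j$ compatible with $a$;*
- **(C)** *if $j$ is a neighbor of $i$, then $i\in W(i,a)$.*

*An arc $(i,j)$* supports *$a$ if $j\in W(i,a)$ for some support family $W$. A segment $\sigma\ni i$* supports *$a$ if all the arcs $(i,x)$, $x\in\sigma-\{i\}$, do.*

Section 3 relates this definition to solutions and to Definition 2.

### 2.3 The Correctness of MUSE AC-1

Condition (A) can be checked locally.

**Lemma 1** *Suppose that every node of $X\subseteq N$ has a predecessor in $X\cup\{\mathrm{start}\}$ and a successor in $X\cup\{\mathrm{end}\}$. Then every node of $X$ lies on a segment contained in $X$.*

**Proof:** From the given node, follow such predecessors backward and such successors forward. Since $G$ is finite and acyclic, the two walks reach start and end, and together they form a path. □

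**Theorem 1** *On every MUSE CSP, and for every order of processing* List*, MUSE AC-1 halts with $V$ equal to the largest support family. A label $a\in L_i$ is eliminated if and only if no segment through $i$ supports it in the sense of Definition 3.*

**Proof:** An item $[i,a,j]$, $j\neq i$, is queued exactly when $j$ leaves $V(i,a)$. This happens at most once, so the algorithm halts. We read two facts from the code.

- **(F1)** $\mathrm{Counter}[i,a,j]$ is decremented exactly when an item $[j,b,i]$ with $b$ compatible with $a$ is processed.
- **(F2)** While $j\in V(i,a)$, an entry $x$ of $\mathrm{Prev}[i,a,j]$ or $\mathrm{Next}[i,a,j]$ is deleted exactly when an item $[i,a,x]$ is processed.

Fact (F1) is lines 6–7, and (F2) for $j=i$ is lines 12 and 15. For $j\ne i$, note that until an item is popped, its two sets shrink only at lines 9 and 11, and lose only nodes whose items have been popped. In particular, when $[i,a,x]$ is popped, its sets still list every adjacent $j\in V(i,a)$, so lines 8–11 visit $j$. This gives (F2).

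1. *Every support family $W$ stays inside $V$.* Initially $W(i,a)\subseteq N_i=V(i,a)$, by (B). Consider the first deletion, over all $i$ and $a$, of some $j\in W(i,a)$ from $V(i,a)$. No item belonging to a member of $W$ has yet been queued. The cause is not a zero counter, by (B) and (F1). It is not an empty Prev or Next set, since by (F2) these still contain the predecessor and successor of $j$ on the segment given by (A). The only other cause is line 14 or 17, where $j$ is a neighbor of $i$ and $i$ has already left $V(i,a)$. But then $i\in W(i,a)$ by (C), so this deletion was not the first.

2. *The final $V$ is a support family.* At termination every queued item has been processed. Let $j\in V(i,a)$.

   (B) If $j\ne i$, its counter never reached zero. By (F1), some $[j,b,i]$ with $b$ compatible with $a$ was never queued, so $i\in V(j,b)$.

   (C) When $i$ leaves $V(i,a)$, one of its two sets is empty, and line 14 or 17 marks the nodes remaining in the other. By (F2), no neighbor of $i$ stays in $V(i,a)$.

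   (A) The set $\mathrm{Prev}[i,a,j]$ starts nonempty and is tested whenever it shrinks, so it still has an entry $x$. If $x=i$, then $x\in V(i,a)$ by (C). Otherwise $x\in V(i,a)\cup\{\mathrm{start}\}$ by (F2). The same argument gives a successor, and Lemma 1 applies.

Thus the final $V$ is the largest support family, and an arc $(i,x)$ supports $a$ exactly when $x\in V(i,a)$. If $a$ survives, then (A) with $j=i$ gives a supporting segment. Conversely, if a segment supports $a$, then by (F2) the predecessor and successor of $i$ on it keep $\mathrm{Prev}[i,a,i]$ and $\mathrm{Next}[i,a,i]$ nonempty, so $a$ survives. □

## 3. Support and MUSE Arc Consistency

The proof of the correctness theorem is now complete. In this section we compare its conclusion with Definition 2.

### 3.1 Consequences of the Theorem

Call an edge $u\to v$ of $G$ a *shortcut* if $G$ also has a longer path from $u$ to $v$. Here $u$ may be start and $v$ may be end. Trees and layered lattices have no shortcuts.

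Parts 1 and 2 of the following corollary express the conclusions of the two halves of the original proof without using Definition 3.

**Corollary 1** *MUSE AC-1 has the following properties.*

1. *Let $\sigma$ be a segment with arc consistent domains $D_i\subseteq L_i$, $i\in\sigma$, meaning that each label in one has a compatible label in each of the others. Then none of these labels is eliminated, and no item $[i,a,j]$ with $i,j\in\sigma$ and $a\in D_i$ is queued. In particular, every solution is preserved.*
2. *If $a\in L_i$ survives, some segment $\sigma\ni i$ has a label compatible with $a$ in each input domain $L_j$, $j\in\sigma-\{i\}$.*
3. *If $G$ has no shortcuts, then an eliminated label is supported by no arc, and the surviving domains are MUSE arc consistent.*

**Proof:**

1. Put $W(i,a)=\sigma$ for $i\in\sigma$ and $a\in D_i$, and $W(i,a)=\emptyset$ otherwise. This is a support family, so it stays inside $V$.

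2. Apply (A) to $i\in V(i,a)$, and then (B) to the other nodes of the resulting segment.

3. If the final $V(i,a)$ is nonempty, it contains a segment $\tau\subseteq N_i$. Suppose that $i\notin\tau$. Then the path of $\tau$ consists of ancestors and descendants of $i$. It begins with an ancestor and ends with a descendant, so one of its edges goes from an ancestor to a descendant. That edge is a shortcut, a contradiction. Hence every label with a nonempty set survives. This includes the labels supplied by (B) in part 2. □

### 3.2 Two Examples

After their theorem, Helzerman and Harper infer that the output is the largest MUSE arc consistent structure. With Definition 2, this inference can fail in either direction. In both examples below, labels on nodes that share a segment are compatible unless stated otherwise.

**Example 1** (A consistent instance is pruned.) Let $G$ consist of the paths

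$$\mathrm{start}\to1\to2\to4\to\mathrm{end},\qquad \mathrm{start}\to3\to4\to\mathrm{end}.$$

Take $L_1=\{c\}$, $L_2=\{a\}$, $L_3=\{d\}$, and $L_4=\{b,b'\}$. The incompatible pairs are $\{c,b\}$ and $\{a,b'\}$.

The input satisfies Definition 2: use the segment $\{1,2,4\}$ for $c$ and $a$, and $\{3,4\}$ for the other labels. Nevertheless, the algorithm queues $[4,b,1]$ at line 3, then $[4,b,2]$ at line 11, and then $[2,a,4]$ at line 7. It eliminates $a$ at line 16.

The extra pruning is harmless, by Corollary 1. It does show that "support" in the theorem cannot simply mean the presence of a compatible label, either in the input domains or in the largest consistent ones.

**Example 2** (The output is inconsistent.) Let $G$ be the path

$$\mathrm{start}\to1\to2\to3\to4\to\mathrm{end}$$

together with the shortcuts $1\to3$ and $2\to\mathrm{end}$. The segments are $\{1,2\}$, $\{1,3,4\}$, and $N=\{1,2,3,4\}$. Take $L_1=\{b,b'\}$, $L_2=\{c\}$, $L_3=\{d\}$, and $L_4=\{a,a'\}$. The incompatible pairs are $\{a,d\}$, $\{b,c\}$, and $\{b,a'\}$.

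The label $a$ is eliminated, because every segment through node 4 contains node 3. On the other hand,

$$W(1,b)=\{1,3,4\},\qquad W(4,a)=\{1,2\},$$

with the set $N$ for each of the other four labels, is a support family. Hence $b$ survives. Yet $b$ has no compatible surviving label at node 2 or node 4, and every segment contains one of these nodes. The hypothesis in part 3 of Corollary 1 therefore cannot be dropped.

### 3.3 Computing the Largest MUSE Arc Consistent Domains

Both examples arise because the counters respond to lost arcs, whereas Definition 2 concerns lost labels. Define the *modified algorithm* by moving lines 6–7 as follows. They are no longer executed for each popped item. Instead, at the end of the iteration in which $i$ leaves $V(i,a)$, they are executed once for every $j$ with $(i,j)\in E$. This is how AC-4 updates its counters.

**Theorem 2** *On every MUSE CSP, the modified algorithm halts with the largest MUSE arc consistent domains.*

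**Proof:** In (B), replace $i\in W(j,b)$ by $j\in W(j,b)$. Fact (F1) now says that $\mathrm{Counter}[i,a,j]$ is decremented once for each compatible $b$, after $j$ leaves $V(j,b)$. With these substitutions, the two steps of the proof of Theorem 1 that concern counters remain valid, and the other steps are unchanged. So the final $V$ is the largest family satisfying the modified conditions.

If $a\in L_i$ survives, (A) gives a segment through $i$, and the modified (B) gives a compatible surviving label at each of its other nodes. The output is therefore MUSE arc consistent.

Conversely, let $D_i\subseteq L_i$ be any MUSE arc consistent domains. For $a\in D_i$, let $W(i,a)$ be a segment provided by Definition 2, and let all other sets be empty. This family satisfies the modified conditions, so it lies inside $V$. Hence every label of every $D_i$ survives. □

Each counter is still decremented at most once per compatible label. With $n$ nodes and at most $l$ labels per node, there are $O(n^2l^2)$ decrements and $O(n^2l)$ items, each requiring $O(n)$ set operations. The original $O(n^2l^2+n^3l)$ time bound is thus retained.

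## 4. Conclusion

Once a label's own node is placed in the same set as the nodes that support it, the correctness of MUSE AC-1 reduces to two inclusions: no support family ever loses a member, and what remains is a support family. This determines the output on every DAG. The output always preserves all solutions, and it is MUSE arc consistent when the DAG has no shortcuts. If exactly the largest MUSE arc consistent domains are required, it suffices to decrement the counters upon the elimination of labels instead.

## References

Apt, K. R. (1999). The rough guide to constraint propagation. In *Principles and Practice of Constraint Programming (CP'99)*. arXiv:cs/9909009.

Harper, M. P., White, C. M., Helzerman, R. A., & Hockema, S. A. (1999). Faster MUSE CSP arc consistency algorithms. Technical report, Purdue University.

Helzerman, R. A., & Harper, M. P. (1994). An approach to multiply segmented constraint satisfaction problems. In *Proceedings of AAAI-94*.

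Helzerman, R. A., & Harper, M. P. (1996). MUSE CSP: An extension to the constraint satisfaction problem. *Journal of Artificial Intelligence Research, 5*, 239–288. arXiv:cs/9611101.

Mohr, R., & Henderson, T. C. (1986). Arc and path consistency revisited. *Artificial Intelligence, 28*, 225–233.

Pesant, G. (2004). A regular language membership constraint for finite sequences of variables. In *Principles and Practice of Constraint Programming (CP 2004)*.
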